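\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\eps}{\varepsilon}

\title[Convergence rates of neural network solutions]{Stretched-Exponential Convergence for the Kinetic Fokker-Planck Equation via the Neural Network Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A wall can make solutions of the kinetic Fokker-Planck equation singular at zero velocity, whereas the known convergence theorems for Deep Neural Network (DNN) solutions assume smoothness up to the wall. We consider the equation in an interval with inflow, absorbing, specular, periodic or diffusive boundaries. We construct tanh networks with fixed hidden layers whose loss minimizers converge for all weighted $L^2$ data, with no assumption on the solution. For compactly supported Gevrey data they reach accuracy $\eps$ with $O(\log^\kappa(1/\eps))$ neurons. Two hidden layers suffice, and three suffice if the initial datum jumps along the sides of rectangles. One hidden layer does not: at an absorbing wall it needs at least $c\eps^{-1/20}$ neurons for nontrivial nonnegative data, whatever the weights and the continuous activation. The main tool is an estimate for derivatives of all orders near the grazing set.
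\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A neural network solver minimizes the residuals of an equation and of its initial and boundary conditions. To justify it, one must show that the loss can be made small and that a small loss forces a small error. To compare it with other methods, one must also know how many neurons are needed. For kinetic equations these questions are delicate at a wall, where the grazing particles create a singularity even from smooth data. We show that this singularity costs a network with two hidden layers only a power of $\log(1/\eps)$, but costs a network with one hidden layer at least a power of $1/\eps$.

\subsection{A brief history of the problem}

\subsubsection{Mathematical results on the Fokker-Planck equation}
Baouendi and Grisvard \cite{BG} proved the one-dimensional trace theorem, and Niebel and Valentini \cite{NV} recently gave a sharp theory in all dimensions. Weak solutions in domains are studied in \cite{Ca,CGMM}. Hwang, Jang and Vel\'azquez \cite{HJV} proved H\"older continuity at an absorbing wall. Kim and Weidner \cite{KW} showed that, for inflow and diffusive walls, the optimal kinetic regularity at the grazing set is $C^{1/2}$ and solutions are $C^\infty$ elsewhere. We need in addition to control how the derivatives grow with their order.

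\subsubsection{Neural networks and kinetic equations}
Our starting point is the work of Hwang, Jang, Jo and Lee \cite[Theorems 3.4 and 3.6]{HJJL} on inflow and specular walls. They assume that the solution is $C^1$ in $(t,x)$ and $C^2$ in $v$ up to the wall, and show that one hidden layer can make the loss arbitrarily small. They then bound the $L^\infty_tL^2_{x,v}$ error, assuming also that the error and its $v$-derivative are already small at the ends of the truncated velocity interval. No rate is given.

Later papers treat periodic boundaries with Sobolev losses \cite{SJHH}, the Vlasov-Poisson-Fokker-Planck system \cite{LJH}, and conservation constraints \cite{HS}. Abdo, Chai, Hu and Yang \cite{ACHY} obtain algebraic approximation bounds for $H^4$ solutions of the periodic Boltzmann equation. Velocity-weighted losses are used for the BGK model in \cite{KSCL}. We know of no earlier theorem for neural network solutions of our equation that gives a rate, or removes the smoothness assumption, at an absorbing or diffusive wall.

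\subsubsection{Approximation by neural networks}
Exponential rates for ReLU-type networks on weighted analytic and Gevrey classes are proved in \cite{MOPS,OS}. We borrow geometric grading from these works, and the emulation of polynomials by difference quotients from Mhaskar \cite{Mh}; see also \cite{DLM}. Chui, Li and Mhaskar \cite{CLM} showed that localized approximation requires a second hidden layer. Our lower bound rests on a quantitative form of this phenomenon. Eldan and Shamir \cite{ES} separate one and two hidden layers in a different regime, that of growing dimension.

\subsection{The Fokker-Planck equation}
Let $\Omega=(-1,1)$, $\cO=\Omega\times\R$, $\sigma>0$, $\beta\ge0$ and $\jv=(1+v^2)^{1/2}$. We study
\begin{equation}\label{FP}
\cL f:=\partial_tf+v\partial_xf-\partial_v(\sigma\partial_vf+\beta vf)=0\ \text{ in }(0,T)\times\cO,\qquad f(0)=f_0 .
\end{equation}

\subsection{Boundary conditions}
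Let $\gamma_\pm=\{(x,v):|x|=1,\ \pm xv>0\}$, and let $\gamma_0=\{(\pm1,0)\}$ be the grazing set. Integrals over $\gamma_\pm$ are taken with respect to $dv$ and summed over the two walls. Writing $f_\pm$ for the traces on $\gamma_\pm$, we impose
\begin{equation}\label{BC}
f_-=\cB f_++g .
\end{equation}
The \emph{inflow} condition is $\cB=0$, and it is \emph{absorbing} if also $g=0$. For the \emph{specular}, \emph{periodic} and \emph{diffusive} conditions, $g=0$ and $\cB\phi(x,v)$ is respectively
\[
\phi(x,-v),\qquad \phi(-x,v),\qquad e^{-v^2/2}\int_{xw>0}\phi(x,w)|w|\,dw .
\]

\subsection{Main results, difficulties, and strategy}
There are three main results. The first two hold for all five boundary conditions.

Theorem \ref{thm:loss} constructs hidden layers with $CR^\kappa$ neurons for which the minimal loss is exponentially small in $R$, up to an approximation error of the data alone. Theorem \ref{thm:error} bounds the error by the loss for all weighted $L^2$ data. Neither theorem assumes anything about the solution. Together they give convergence for all such data, and the rate $\exp(-cN^{1/\kappa})$ in the number $N$ of neurons for the piecewise Gevrey data of Section \ref{sec:data}. Only the output layer is trained, so the minimization is a linear least-squares problem.

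Theorem \ref{thm:shallow} shows that one hidden layer has error at least $cN^{-20}$ at an absorbing wall. Its proof also shows that the smoothness assumption of \cite{HJJL} fails there for every nonzero, nonnegative, bounded datum with compact support.

The main difficulty is the regularity estimate. We subtract the whole-space solution and write the remainder as a layer potential of its own wall flux. An energy estimate controls all time derivatives of this flux. The Gaussian kernel then controls all derivatives at outgoing velocities. The boundary condition carries these bounds to the incoming velocities, where a recursion trades normal derivatives for tangential ones. Finally, a slight dilation in $x$ moves the singularity out of the domain at a small cost in the loss.

\subsection{Outline of the paper}
Section \ref{sec:method} describes the networks, the loss and the data. Section \ref{sec:theory} contains the theorems and their proofs. Section \ref{sec:concl} discusses their scope.

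\section{Methodology: Neural Network approach}\label{sec:method}

\subsection{The architecture}
A hidden layer is a map whose components, the neurons, have the form $z\mapsto\tanh(a\cdot z+a')$. A network is a composition of hidden layers, with input $(t,x,v)$, followed by a scalar affine output layer.

Fix $s>1$ and an even function $0\le\theta\le1$ which is supported in $[-1,1]$, equals $1$ on $[-\frac12,\frac12]$, and satisfies $|\theta^{(n)}|\le C^{n+1}(n!)^s$. For $R\ge8$ put $\chi_R(v)=\theta((|v|-R+1)_+)$. A \emph{DNN solution} is $\chi_R(v)$ times a network. In \cite{HJJL} the network is set to zero for $|v|>10$. We truncate smoothly instead, so that the loss sees the truncation, and we let $R$ grow.

\subsection{Loss functions}
We set $Loss=Loss_{GE}+Loss_{IC}+Loss_{BC}$, where
\begin{gather*}
Loss_{GE}(u)=\int_0^T\!\!\int_\cO\jv^4|\cL u|^2,\qquad Loss_{IC}(u)=\int_\cO\jv^4|u(0)-f_0|^2,\\
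Loss_{BC}(u)=\int_0^T\!\!\int_{\gamma_-}\jv^6|u_--\cB u_+-g|^2 .
\end{gather*}
On a fixed velocity interval the weights only change constants. They make the error bound independent of $R$.

\subsection{Classes of data}\label{sec:data}
For a weight $m(v)$ let
\[
\|(f_0,g)\|_m^2=\int_\cO mf_0^2+\int_0^T\!\!\int_{\gamma_-}\jv^2mg^2 .
\]
The data space $X$ is given by this norm with $m=\jv^4$.

Let $G_R$ be the set of $\psi\in C^\infty(\R^2)$ with $|\partial^\alpha\psi|\le R^{1+|\alpha|}(|\alpha|!)^s$ for all $\alpha$. Given a finite set $Z\subset\cO$, let $\cA_R(Z)$ consist of the pairs $(f_0,g)$ such that:
\begin{itemize}
\item $f_0=\psi+\sum_{(x_*,v_*)\in Z}\psi_{x_*,v_*}\mathbf 1_{\{x>x_*,\,v>v_*\}}$, where $\psi$ and all $\psi_{x_*,v_*}$ lie in $G_R$ and are supported in $\{|x|\le1-1/R,\ |v|\le R/2\}$;
\item at each wall, $g$ is the restriction of a function of $(t,v)$ in $G_R$ supported in $\{t\ge0,\ |v|\le R/2\}$, and $g=0$ if $\cB\neq0$.
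\end{itemize}
These classes increase with $R$. We call their members \emph{piecewise Gevrey data}. The cake-shaped and M-shaped initial data of \cite{HJJL} are examples, with $Z$ the corners of a rectangle. By truncation and mollification, the data in $X$ of any of the five problems are limits of elements of $\bigcup_R\cA_R(\emptyset)$.

\section{Theoretical discussions}\label{sec:theory}

Unless stated otherwise, the positive constants $C,c$ depend only on $\sigma,\beta,T,s,Z$.

\subsection{On weak solutions and energy estimates}
In this subsection $m$ is either $\jv^4$ or $\jv^4e^{\jv}$. Put $|\phi|_\pm^2=\int_{\gamma_\pm}v^2\jv^{-2}m\phi^2$. The Cauchy-Schwarz inequality and the definition of $\cB$ give
\begin{equation}\label{flux}
\int_{\gamma_-}|v||\cB\phi|\le\int_{\gamma_+}|v||\phi|\le C|\phi|_+,\qquad|\cB\phi|_-\le C|\phi|_+ .
\end{equation}
Let $H_m$ be the Hilbert space of pairs $(u,u_+)$ with squared norm
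\[
\int_0^T\Big(\int_\cO m(u^2+|\partial_vu|^2)+|u_+|_+^2\Big)dt .
\]

\begin{definition}
Let $\jv^2F\in L^2$ and $(u_0,r)\in X$. A weak solution of $\cL u=F$ with data $(u_0,r)$ is a pair $(u,u_+)\in H_{\jv^4}$ such that, with $u_-=\cB u_++r$,
\begin{equation}\label{weak}
\int_0^T\Big(\int_\cO u\cL^*\varphi+\int_{\gamma_+}|v|u_+\varphi-\int_{\gamma_-}|v|u_-\varphi\Big)dt=\int_0^T\!\!\int_\cO F\varphi+\int_\cO u_0\varphi(0)
\end{equation}
for all $\varphi\in C_c^\infty([0,T)\times\overline\cO)$. Here $\cL^*$ is the formal adjoint, and $F=0$ unless specified. The solution is time-regular if $\jv^2u\in C([0,T];L^2)$ and $\partial_tu\in L^2((t_1,T)\times\cO)$ for every $t_1>0$.
\end{definition}

We use two classical theorems. For the first, see also \cite[Theorem 1.1(vi) and Section 7]{NV}.

\begin{theorem}[Baouendi-Grisvard, \cite{BG}]\label{BG}
For $\Lambda>0$, let $Y$ be the space of $u\in L^2(\Omega;H_0^1(-\Lambda,\Lambda))$ with $v\partial_xu\in L^2(\Omega;H^{-1}(-\Lambda,\Lambda))$, with the graph norm. Functions smooth up to the boundary are dense in $Y$, and restriction to $x=\pm1$ extends continuously from $Y$ to $L^2(|v|dv)$.
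\end{theorem}

\begin{theorem}[Lions, {\cite[Chapter III]{Li}}]\label{Lions}
Let $H_0$ be a subspace of a Hilbert space $H$. Let $a$ be bilinear on $H\times H_0$ and continuous in its first variable, with $a(\varphi,\varphi)\ge c\|\varphi\|^2$ on $H_0$. If a linear form satisfies $|\ell(\varphi)|\le La(\varphi,\varphi)^{1/2}$ on $H_0$, then $a(u,\cdot)=\ell$ for some $u\in H$ with $\|u\|\le Lc^{-1/2}$.
\end{theorem}

To absorb the reflected error we use a weight that is larger on $\gamma_+$ than on $\gamma_-$. Such weights are a known device; see \cite{CGMM}. Write $\mathcal MW=v\partial_xW+\sigma\partial_v^2W-\beta v\partial_vW$.

\begin{lemma}\label{lem:weight}
For a sufficiently large constant $A$, the weight $W=m\exp(Axv/\jv^2)$ satisfies $cm\le W\le Cm$, $\mathcal MW\le CW$, and
\begin{equation}\label{wall}
\int_{\gamma_+}|v|W\phi^2-\int_{\gamma_-}|v|W(\cB\phi+r)^2\ge c|\phi|_+^2-C\int_{\gamma_-}\jv^2mr^2
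\end{equation}
whenever the first integral is finite.
\end{lemma}

\begin{proof}
The first two properties follow by direct computation. On $\gamma_\pm$ we have $W=me^{\pm a}$ with $a=A|v|/\jv^2$. The case $\cB=0$ is immediate. In the specular and periodic cases we pair each incoming point with its outgoing partner. Since $(\phi+r)^2\le e^a\phi^2+(1-e^{-a})^{-1}r^2$,
\[
e^a\phi^2-e^{-a}(\phi+r)^2\ge(e^a-1)\phi^2-\frac{r^2}{e^a-1}\ge a\phi^2-\frac{r^2}a .
\]
Multiplying by $|v|m$ gives \eqref{wall}. In the diffusive case,
\[
\int_{\gamma_-}|v|W(\cB\phi)^2\le\Big(\int_0^\infty ve^{-v^2}me^{-a}dv\Big)\Big(\int_0^\infty\frac{ve^{-a}}mdv\Big)\int_{\gamma_+}|v|W\phi^2 .
\]
By dominated convergence, the product of the two parentheses is at most $1/4$ for large $A$. Now use $(\cB\phi+r)^2\le2(\cB\phi)^2+2r^2$.
\end{proof}

We measure errors in the norm
\[
\|u\|_{\mathcal E}^2=\sup_{0\le t\le T}\int_\cO\jv^4u(t)^2+\int_0^T\!\!\int_\cO\jv^4|\partial_vu|^2 .
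\]

\begin{lemma}\label{lem:energy}
Let $u$ be a time-regular solution of $\cL u=F$ with data $(u_0,r)$, and let $L=\|\jv^2F\|_{L^2}^2+\|(u_0,r)\|_X^2$.
\begin{enumerate}
\item[(a)] $\|u\|_{\mathcal E}^2\le CL$ and $\sup_t\|u(t)\|_{L^1(\cO)}^2\le4(1+T)L$.
\item[(b)] Let $F=0$, $k\ge0$ and $u_0\le k$. Suppose that $u_-\le k$, or that $r=0$ and $\cB$ is specular or periodic. Then $u\le ke^{\beta t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(y)$ be $y^2$, $y_+^2$ or $(y^2+\eps^2)^{1/2}$, and let $V(x,v)\ge0$ be smooth with bounded support in $v$. For a.e.\ $t$, the equation shows that any smooth velocity truncation of $u(t)$ lies in $Y$. Theorem \ref{BG} therefore justifies integration by parts, and the traces it provides are $u_\pm$ by \eqref{weak}. We obtain
\begin{multline}\label{green}
\frac d{dt}\int_\cO V\Psi(u)+\int_{\gamma_+}|v|V\Psi(u_+)-\int_{\gamma_-}|v|V\Psi(u_-)+\sigma\int_\cO V\Psi''(u)|\partial_vu|^2\\
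=\int_\cO\Big(V\Psi'(u)F+\Psi(u)\mathcal MV+\beta V\big(u\Psi'(u)-\Psi(u)\big)\Big).
\end{multline}

Take $\Psi=y^2$ and $V=W\theta(v/\Lambda)$ with $m=\jv^4$, and let $\Lambda\to\infty$. The terms with derivatives of the cutoff are bounded by $C\int_{|v|\ge\Lambda/2}mu^2$, which tends to zero in $L^1_t$. Except in the diffusive case, \eqref{wall} holds pointwise in $|v|$ and so survives the cutoff. In the diffusive case apply it to $\phi=u_+\mathbf1_{|v|\le\Lambda/2}$, and add $\cB(u_+\mathbf1_{|v|>\Lambda/2})$ to $r$. The added term tends to zero by \eqref{flux}. Gronwall's inequality gives the first bound in (a).

Next take $\Psi=(y^2+\eps^2)^{1/2}$ and $V=\theta(v/\Lambda)$. Here $y\Psi'-\Psi\le0$. Letting $\eps\to0$, then $\Lambda\to\infty$, and using \eqref{flux}, we get
\[
\|u(t)\|_{L^1}\le\|u_0\|_{L^1}+\|F\|_{L^1}+\|vr\|_{L^1}.
\]
The second bound follows by Cauchy-Schwarz, since $\int_\cO\jv^{-4}=\pi$ and $\int_{\gamma_-}v^2\jv^{-6}=\pi/8$.

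For (b), note that $\cL(ke^{\beta t})=0$. Apply \eqref{green} to $u-ke^{\beta t}$ with $\Psi=y_+^2$ and $V=W\theta(v/\Lambda)$. Under either hypothesis the two wall terms have a nonnegative sum. Since $(u-ke^{\beta t})_+\le|u|$, we may let $\Lambda\to\infty$ as before, and Gronwall's inequality gives $(u-ke^{\beta t})_+=0$.
\end{proof}

\begin{proposition}\label{prop:wp}
For each $(u_0,r)\in X$ there is a unique weak solution, and
\begin{equation}\label{Hm}
\|(u,u_+)\|_{H_m}\le C\|(u_0,r)\|_m
\end{equation}
for both choices of $m$. Suppose that $u_0=0$ and that $r\in C^\infty((-\infty,T];L^2(\gamma_-,\jv^6dv))$ vanishes for $t\le0$. Then $\partial_t^n(u,u_+)$ is the weak solution with data $(0,\partial_t^nr)$, and it vanishes at $t=0$.
\end{proposition}

\begin{proof}
Let $a(u,\varphi)$ be the left side of \eqref{weak} with $r=0$ and test function $e^{-\lambda t}W\varphi$. Identify $\varphi$ with $(\varphi,\varphi_+)\in H_m$. Integration by parts gives
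\begin{multline*}
2a(\varphi,\varphi)=\int_\cO W\varphi(0)^2+\int_0^Te^{-\lambda t}\Big[\int_\cO\Big(2\sigma W|\partial_v\varphi|^2+\big((\lambda-\beta)W-\mathcal MW\big)\varphi^2\Big)\\
+\int_{\gamma_+}|v|W\varphi_+^2-\int_{\gamma_-}|v|W(\cB\varphi_+)^2+\int_{\gamma_-}|v|W(\varphi_--\cB\varphi_+)^2\Big]dt .
\end{multline*}
For large $\lambda$, Lemma \ref{lem:weight} and \eqref{flux} show that this controls $\|\varphi\|_{H_m}^2$, $\int m\varphi(0)^2$ and $\int_0^T|\varphi_-|_-^2$. Hence
\[
\ell(\varphi)=\int_\cO Wu_0\varphi(0)+\int_0^T\!\!\int_{\gamma_-}e^{-\lambda t}|v|Wr\varphi
\]
is bounded by $C\|(u_0,r)\|_m\,a(\varphi,\varphi)^{1/2}$. Theorem \ref{Lions} gives a solution satisfying \eqref{Hm}.

If $u$ has data $(0,r)$, testing \eqref{weak} with $\int_t^T\varphi$ shows that $\int_0^tu$ is a solution with data $(0,\int_0^tr)$. It is time-regular. When $r=0$ it vanishes by Lemma \ref{lem:energy}, so $u=0$, and then $u_+=0$ by \eqref{weak}. This proves uniqueness. It follows that the solution with data $(0,\partial_t^nr)$ is the primitive of the one with data $(0,\partial_t^{n+1}r)$, which is the last claim.
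\end{proof}

\subsection{On the regularity near the grazing set}
In this subsection we work up to time $T+1$. We write
\[
M_n=\big(C(n+1)R\big)^{p(n+1)},
\]
where $C$ and $p$ may increase from line to line, are independent of $n$ and $R$, and \emph{$p$ depends only on $s$}. Thus $n!\,R^nM_n^2$ and $M_{3n+2}$ are again of the form $M_n$.

Let $b(t)=\int_0^te^{\beta\tau}d\tau$, so that $t\le b(t)\le Ct$, and put
\[
\xi=x-b(t)v,\qquad\eta=e^{\beta t}v .
\]
The substitution $u=e^{\beta t}U(t,\xi,\eta)$ turns $\cL u=0$ into $\partial_tU=\sigma(e^{\beta t}\partial_\eta-b\partial_\xi)^2U$. The fundamental solution of $\cL$ is therefore
\[
E(t,x,v;y,w)=e^{\beta t}\Gamma_t(\xi-y,\eta-w),
\]
where $\Gamma_t$ is the centered Gaussian density with covariance
\[
\Sigma(t)=2\sigma\int_0^t(-b(\tau),e^{\beta\tau})^{\otimes2}d\tau .
\]
Let $\cL^{-1}$ be the Duhamel operator with kernel $E$. Suppose that $u\in L^2+L^\infty$, defined for $(x,v)\in\R^2$, vanishes for $t<0$, and that $\cL u$ is a finite measure plus a bounded function. Then $u=\cL^{-1}\cL u$. This follows by testing with $(\cL^{-1})^*\varphi$, $\varphi\in C_c^\infty$, which is smooth and rapidly decreasing in $(x,v)$.

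With $D_t=\operatorname{diag}(t^{3/2},t^{1/2})$, the matrix $D_t^{-1}\Sigma(t)D_t^{-1}$ is entire in $t$ and positive definite on $[0,T+1]$. Consequently
\begin{equation}\label{gauss}
|\Gamma_{t'}(\xi',\eta')|\le Ct^{-2}e^{-c(\xi^2/t^3+\eta^2/t)}
\end{equation}
for real $(t,\xi,\eta)$ and complex $(t',\xi',\eta')$ with $|t'-t|\le ct$, $|\xi'-\xi|\le t^{3/2}$, $|\eta'-\eta|\le t^{1/2}$. Put $Q=(\xi-y)^2/t^3+(\eta-w)^2/t$. We apply Cauchy's estimates, first with radii $(ct^{3/2},ct^{1/2})$ in $(x,v)$ and then with radius $ct^{3/2}/\jv$ in $(t,v)$. This gives
\begin{align}
|\partial_x^j\partial_v^kE|&\le M_{j+k}\,t^{-2-(3j+k)/2}e^{-cQ},\label{E1}\\
|\partial_t^i\partial_v^kE|&\le M_{i+k}\,t^{-2}(\jv t^{-3/2})^{i+k}e^{-cQ}.\label{E2}
\end{align}

The layer potential of the left wall is
\[
\Phi[q](t,x,v)=\int_0^t\!\!\int_\R E(\tau,x,v;-1,w)\,q(t-\tau,w)\,dw\,d\tau .
\]

\begin{lemma}\label{lem:layer}
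Let $q\in C^\infty((-\infty,T+1];L^1(\R))$ vanish for $t\le0$, with $\|\partial_t^nq(t)\|_{L^1}\le M_n$ for all $n,t$. For $d=x+1\in(0,2]$ put $\rho=\min\{1,\max(d^{1/3},|v|)\}$. Then
\begin{equation}\label{layer}
|\partial_t^i\partial_x^j\partial_v^k\Phi[q]|\le M_{i+j+k}\,\rho^{-2-3j-k}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $|v|\le R+2$, and either $v\le0$ or $d\ge\rho^3$;
\item[(b)] $|v|\le R+1$, provided that for $0<w\le R+2$ we have $q=w\psi$, where $\psi$ is smooth and $|\partial_t^i\partial_w^k\psi|\le M_{i+k}\min(1,w)^{-2-k}$ for all $i,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=i+j+k$. For $d>0$ the kernel vanishes to infinite order at $\tau=0$, uniformly in $w$. So we may differentiate under the integral, and $\partial_t^i\Phi[q]=\Phi[\partial_t^iq]$.

\emph{Step 1: the part away from the pole.} Note that $|v|\le2R\rho$. Let $\tau\le c_0\rho^2/R$ with $c_0$ small. Then $Q=(d-b(\tau)v)^2/\tau^3+(e^{\beta\tau}v-w)^2/\tau$ is at least $c\rho^2/\tau$ in each of three situations:
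\begin{itemize}
\item $d\ge\rho^3$, because then $|b(\tau)v|\le\rho^3/2$;
\item $d<\rho^3$ and $v\le0$, because then $\rho\le|v|$ and $d-b(\tau)v\ge\tau\rho$;
\item $|w-v|\ge\rho/4$, because $|e^{\beta\tau}v-v|\le\rho/8$.
\end{itemize}
In these situations, and trivially when $\tau>c_0\rho^2/R$, we have
\begin{equation}\label{Q}
Q\ge c\rho^2/(R\tau)-C .
\end{equation}
By \eqref{E1}, the set of $(\tau,w)$ on which \eqref{Q} holds contributes at most
\[
M_n\int_0^\infty\tau^{-2-(3j+k)/2}e^{-c\rho^2/(R\tau)}d\tau\le M_n\rho^{-2-3j-k}.
\]
This proves (a).

\emph{Step 2: localization at incoming velocities.} For (b), it remains to treat a point $(t_0,x_0,v_0)$ with $v_0>0$ and $d<\rho^3$. There $\rho=\min(1,v_0)$. Freeze this value of $\rho$ and set
\[
\zeta(t,w)=\theta\big((t-t_0)/\rho^2\big)\,\theta\big(2(w-v_0)/\rho\big).
\]
Step 1 handles $(1-\zeta)\partial_t^iq$. For the rest, use $\partial_vE=-(b(\tau)\partial_x+e^{\beta\tau}\partial_w)E$ and integrate by parts in $w$. At time $t_0$ this gives
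\begin{equation}\label{binom}
\partial_x^j\partial_v^k\Phi[\zeta\partial_t^iq]=\sum_{l=0}^k\binom kl\partial_x^{j+l}\Phi[w\phi_l],
\end{equation}
where
\[
\phi_l(t,w)=\big(-b(t_0-t)\big)^le^{\beta(k-l)(t_0-t)}\,w^{-1}\partial_w^{k-l}(w\zeta\partial_t^i\psi).
\]
Introduce the variables $t=t_0+\rho^2t'$, $w=v_0+\rho w'$. Only the rectangle $-1\le t'\le0$, $|w'|\le\frac12$ contributes. The functions $w/v_0$, $v_0/w$ and $b(t_0-t)/\rho^2$ are holomorphic and bounded by $C$ within distance $\frac14$ of it in each variable. Hence, on the rectangle,
\begin{equation}\label{phil}
|\partial_{t',w'}^\alpha\phi_l|\le M_n\rho^{-2-k+3l}\qquad(|\alpha|\le2n+2).
\end{equation}

\emph{Step 3: normal derivatives.} Write $\cL=v\partial_x+\cD$. Let $\phi(t,v)$ be smooth, supported in $\operatorname{supp}\zeta$, and zero for $t\le0$. Then $\cL(\mathbf1_{d>0}\phi)=\delta_{d=0}v\phi+\mathbf1_{d>0}\cD\phi$, so
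\[
\Phi[w\phi]=\mathbf1_{d>0}\phi-\cL^{-1}[\mathbf1_{d>0}\cD\phi].
\]
The operator $\cL^{-1}$ commutes with $\partial_x$, and $\iint E\,dy\,dw=e^{\beta\tau}$. With $P=-w^{-1}\cD$, acting in $(t,w)$, we deduce for $d>0$ that
\begin{equation}\label{rec}
\partial_x\Phi[w\phi]=\Phi[wP\phi],\qquad|\Phi[w\phi](t_0)|\le\|\phi\|_\infty+C\rho^2\|\cD\phi\|_\infty ,
\end{equation}
where the suprema are over the rectangle. In the new variables,
\[
\rho^2\cD=\partial_{t'}-\sigma\partial_{w'}^2-\beta\rho w\partial_{w'}-\beta\rho^2,\qquad\rho^3P=-(\rho/w)\rho^2\cD .
\]
For complex $|w'|\le\frac34$, the coefficients of $\rho^3P$ are holomorphic and bounded by $C$, and those of $\rho^2\cD$ are bounded by $CR$. The norms $[\phi]_\nu=\sum_{|\alpha|\le\nu}8^{-|\alpha|}\|\partial_{t',w'}^\alpha\phi\|_\infty/\alpha!$ are submultiplicative. On the coefficients of $\rho^3P$ they are bounded uniformly in $\nu$. Thus
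\[
[\rho^3P\phi]_\nu\le C(\nu+2)^2[\phi]_{\nu+2}.
\]
Iterating $j+l$ times and using \eqref{phil} and \eqref{rec}, we find
\[
|\partial_x^{j+l}\Phi[w\phi_l](t_0)|\le M_n\rho^{-3(j+l)}\rho^{-2-k+3l}=M_n\rho^{-2-3j-k}.
\]
With \eqref{binom}, this proves (b).
\end{proof}

Extend $f_0$ by zero, and let $f^\circ=\iint Ef_0\,dy\,dw$ be the whole-space solution. The next proposition requires no smoothness of $f_0$.

\begin{proposition}\label{prop:reg}
Let $|f_0|\le CR$, with support in $\{|x|\le1-1/R,\ |v|\le R/2\}$, and let $g$ be as in the definition of $\cA_R(Z)$. Then the solution $f$ of \eqref{FP}, \eqref{BC} is time-regular. The function $h=f-f^\circ$, extended by zero to $t\le0$, is smooth up to the walls away from $\gamma_0$ for $|v|\le R+1$. There it satisfies
\begin{equation}\label{reg}
|h|\le M_0,\qquad|\partial_t^i\partial_x^j\partial_v^kh|\le M_{i+j+k}\,\rho^{-2-3j-k},
\end{equation}
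where $\rho=\min\{1,\max((1-|x|)^{1/3},|v|)\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the trace of $f^\circ$.} For $x=\pm1$ and $(y,w)\in\operatorname{supp}f_0$ we have $Q\ge c\jv^2/(R^4t)-C$. Indeed, if $|v|\ge R$ then $|\eta-w|\ge|v|/2$. If $|v|\le R$ and $t\le c_0R^{-2}$, then $|\xi-y|\ge1/(2R)$. In the remaining case $\jv^2/(R^4t)$ is bounded. So \eqref{E2} gives
\begin{equation}\label{freetrace}
|\partial_t^i\partial_v^kf^\circ(t,\pm1,v)|\le M_{i+k}\jv^{-4}\qquad(v\in\R),
\end{equation}
and all these derivatives tend to zero as $t\downarrow0$. The same is true of $\tilde g=g+\cB f_+^\circ-f_-^\circ$ on $\gamma_-$.

The function $f^\circ$ is a Schwartz function of $(x,v)$ for $t>0$, and $\jv^2f^\circ$ is continuous in $L^2$ at $t=0$. The energy identity on $\R^2$ gives $\jv^2\partial_vf^\circ\in L^2$. Hence $f^\circ$ is a time-regular solution with data $(f_0,g-\tilde g)$, and $h$ is the solution with data $(0,\tilde g)$.

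\emph{Step 2: the flux and the supremum.} By Proposition \ref{prop:wp}, $h$ is smooth in time, so $f$ is time-regular. Apply \eqref{Hm} to $\partial_t^{n+1}h$, integrate in time, and use \eqref{flux}. This gives
\begin{equation}\label{fluxh}
\sup_t\int_{\gamma_\pm}|v||\partial_t^nh_\pm|\le M_n .
\end{equation}
In the diffusive case, \eqref{freetrace} and \eqref{fluxh} show that $|f_-|\le M_0$. This also holds when $\cB=0$. So in all cases Lemma \ref{lem:energy}(b), applied to $\pm f$, gives $|f|\le M_0$. Since $|f^\circ|\le CR$, we get $|h|\le M_0$.

\emph{Step 3: derivatives.} Extend $h$ by zero to $|x|>1$, and let $q=wh(t,-1,w)$ be formed from the traces. By \eqref{weak} and Duhamel's formula, $h$ is the sum of $\Phi[q]$ and the corresponding potential of the right wall. The latter is treated by the symmetry $(x,v)\mapsto(-x,-v)$.

By \eqref{fluxh}, Lemma \ref{lem:layer}(a) applies to both potentials near $\gamma_+$. Thus $h$ extends smoothly to $\gamma_+$, its boundary value is $h_+$ by \eqref{weak}, and
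\[
|\partial_t^i\partial_v^kh_+|\le M_{i+k}\min(1,|v|)^{-2-k}\qquad(|v|\le R+2).
\]
The same bound follows for $h_-=\cB h_++\tilde g$; in the diffusive case use \eqref{fluxh}. Now Lemma \ref{lem:layer}(b) gives \eqref{reg}, and hence smoothness up to $\gamma_-$.
\end{proof}

\subsection{On DNN solutions with exponentially small loss}
We first recall the device of \cite{Mh}. Choose $a_0$ at which no derivative of $\tanh$, including $\tanh$ itself, vanishes. For $\alpha\in\{0,\dots,J\}^3$, as $\eps\to0$,
\begin{equation}\label{poly}
\eps^{-|\alpha|}\sum_{j\le\alpha}(-1)^{|\alpha-j|}\binom\alpha j\tanh(\eps j\cdot y+a_0)\longrightarrow\tanh^{(|\alpha|)}(a_0)\,y^\alpha
\end{equation}
in $C^3$ on compact subsets of $\R^3$. Thus one fixed layer of $(J+1)^3$ neurons approximates, to any prescribed accuracy, all members of a bounded set of polynomials of degree at most $J$ in each variable.

\begin{lemma}\label{lem:approx}
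Fix $K\ge1$. For $i=1,2,3$, let $I_i$ be a compact interval and let $\omega_i\le1$ be a $1$-Lipschitz function on $\R$, with $\omega_i\ge e^{-KR}$ on $I_i$ and $\int_{I_i}\omega_i^{-1}\le KR$. Put
\[
I_i^*=\bigcup_{z\in I_i}\big(z-\tfrac12\omega_i(z),\,z+\tfrac12\omega_i(z)\big).
\]
There are two hidden layers with at most $CR^\kappa$ neurons having the following property. If $u$ is smooth on $\prod I_i^*$ and
\begin{equation}\label{hyp}
|\partial_i^nu(z)|\le e^{KR}M_n\,\omega_i(z_i)^{-n}\qquad(n\ge0,\ i=1,2,3),
\end{equation}
then some output layer gives a network $u^{nn}$ with
\[
\|u-u^{nn}\|_{C^2(\prod I_i)}\le e^{-R},\qquad\|u^{nn}\|_{C^3(\R^3)}\le e^{CR}.
\]
Here $C$ may depend on $K$, while $\kappa$ depends only on $s$ and the exponent $p$ in \eqref{hyp}.
\end{lemma}

\begin{proof}
Consider one variable and drop the index $i$. Starting from $z_0=\min I$, put $\ell_l=\omega(z_l)$ and $z_{l+1}=z_l+\ell_l/8$, and keep the nodes that lie in $I$. Since $\int_{z_l}^{z_{l+1}}\omega^{-1}\ge1/9$, there are at most $CR$ of them. Set
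\[
\theta_l=\theta\big(4(z-z_l)/\ell_l\big),\qquad\pi_l=\theta_l\prod_{k<l}(1-\theta_k).
\]
Then $\sum\pi_l=1$ on $I$. On $\operatorname{supp}\theta_k$ we have $\frac34\le\omega/\ell_k\le\frac54$, so Leibniz' rule gives $|\pi_l^{(n)}|\le M_n\ell_l^{-n}$. The first hidden layer consists of the neurons $\tanh((z-z_l)/\ell_l)$ for all three variables.

The product partition splits $u$ into at most $CR^3$ pieces, which we extend by zero. Fix one piece, and express it in the three corresponding neurons $y\in(-1,1)^3$. It is supported in $|y_i|\le\tanh\frac14$. Put $y_i=\cos\vartheta_i$. On this support, $\operatorname{artanh}\cos\vartheta_i$ is a fixed analytic function. So the piece is smooth, even and periodic in each $\vartheta_i$, and its $n$-th derivative in $\vartheta_i$ is at most $e^{KR}M_n$ by the chain rule. Its coefficients in the tensor Chebyshev basis $T_k(y)$, $k\in\mathbb N_0^3$, therefore satisfy
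\[
|c_k|\le e^{KR}M_n\max(1,|k|_\infty)^{-n}.
\]
Markov's inequality for polynomials gives $\|T_k\|_{C^3([-1,1]^3)}\le C(1+|k|_\infty)^6$, and returning to the variable $z$ costs a factor $Ce^{3KR}$. Hence, for $n\ge10$, discarding the terms with $|k|_\infty>J$ in all pieces causes an error in $C^3(\R^3)$ of at most
\[
CR^3e^{4KR}M_nJ^{9-n}.
\]
The coefficient bound with $n=10$ also shows that the retained sum is at most $e^{CR}$ in $C^3(\R^3)$.

Now fix the constants in $M_n$ and take $J=\lceil e(C(n+1)R)^{2p}\rceil$. Then $M_nJ^{9-n}\le e^{9-n}$ for $n\ge19$. With $n=\lceil K'R\rceil$ and $K'$ large, the error is at most $e^{-R}/2$, and $J\le CR^{4p}$. The polynomials range over a bounded set independent of $u$. By \eqref{poly}, a fixed second layer with $(J+1)^3$ neurons per piece approximates their sum to within $e^{-R}/2$ in $C^3(\R^3)$.
\end{proof}

We can now state the first main theorem.

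\begin{theorem}\label{thm:loss}
There is $\kappa$, depending only on $s$, with the following property. For each finite $Z\subset\cO$ and each $R\ge8$, there are hidden layers, two if $Z=\emptyset$ and three otherwise, with at most $CR^\kappa$ neurons in total. Let $\mathcal N_R$ be the linear space of DNN solutions obtained from them by varying the output layer. Then, for each of the five boundary conditions and all data $(f_0,g)\in X$,
\[
\min_{u\in\mathcal N_R}Loss(u)\le Ce^{-cR}+2\operatorname{dist}_X\big((f_0,g),\cA_R(Z)\big)^2 .
\]
The hidden layers depend only on $\sigma,\beta,T,s,Z$ and $R$.
\end{theorem}

\begin{proof}
The loss is a nonnegative quadratic polynomial on $\mathcal N_R$, so the minimum is attained. Its square root is $1$-Lipschitz in the data. We may therefore assume that $(f_0,g)\in\cA_R(Z)$. Put $\delta=e^{-R}$ and
\[
f_\delta(t,x,v)=f^\circ(t+\delta,x,v)+h(t,(1-\delta)x,v).
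\]
Steps 1 and 2 show that $Loss(\chi_Rf_\delta)\le Ce^{-cR}$. Steps 3 and 4 replace $f_\delta$ by a network.

\emph{Step 1: large velocities.} The data are supported in $|v|\le R/2$. So \eqref{Hm} with $m=\jv^4e^{\jv}$ gives
\begin{equation}\label{tail}
\int_0^T\Big(\int_{\cO\cap\{|v|\ge R-1\}}\jv^4(f^2+|\partial_vf|^2)+\int_{\gamma_+\cap\{|v|\ge R-1\}}v^2\jv^2f_+^2\Big)dt\le R^Ce^{-R/2}.
\end{equation}
For $|v|\ge R-1$ and $|w|\le R/2$ we have $Q\ge R^2/(8t)$. By \eqref{E1}, $|f^\circ|+|\partial_vf^\circ|\le Ce^{-cR}$ there. Hence $h$, $f_\delta$ and their first $v$-derivatives are $O(e^{-cR})$ in $L^2$ on the band $R-1\le|v|\le R$.

\emph{Step 2: the three residuals.} The commutator $[\cL,\chi_R]f_\delta$ is supported in the band and is controlled by Step 1. Moreover,
\[
\cL f_\delta=-\delta v(\partial_xh)(t,(1-\delta)x,v).
\]
For $|v|\le R$ we have $|v|\le R\rho$, so \eqref{reg} gives $|v\partial_xh|\le R^C\rho^{-4}$. Since $\int_{-R}^R\rho^{-8}dv\le CR(1-|x|)^{-7/3}$,
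\[
Loss_{GE}(\chi_Rf_\delta)\le Ce^{-cR}+R^C\delta^2\int_\delta^1y^{-7/3}dy\le Ce^{-cR}+R^C\delta^{2/3}.
\]

The initial residual is $\chi_R(f^\circ(\delta)-f_0)$. For $|v|\le R$, the value $e^{-\beta\delta}f^\circ(\delta,x,v)$ is the average of $f_0$ over Gaussian displacements of $(x,v)$ of mean length at most $CR\delta^{1/2}$. Suppose that $(x,v)$ is at distance at least $\delta^{1/4}$ from all the lines $x=x_*$, $v=v_*$. Then $f_0$ is $CR^2$-Lipschitz within that distance, and larger displacements have probability at most $CR\delta^{1/4}$. So $|f^\circ(\delta)-f_0|\le R^C\delta^{1/4}$ at such points. The other points have area at most $CR\delta^{1/4}$. Thus $Loss_{IC}(\chi_Rf_\delta)\le R^C\delta^{1/4}$.

At the walls write $\chi_Rf_\delta=\chi_Rf+\chi_R(f_\delta-f)$. The first term satisfies \eqref{BC} exactly, except in the diffusive case. There its residual is $\cB((1-\chi_R)f_+)-(1-\chi_R)\cB f_+$, which is exponentially small by \eqref{tail}, \eqref{flux} and the factor $e^{-v^2/2}$. For the second term, \eqref{reg} and \eqref{freetrace} give
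\[
|f_\delta-f|\le R^C\min\big\{1,\ \delta\min(1,|v|)^{-5}\big\}\qquad(x=\pm1,\ |v|\le R).
\]
Hence $Loss_{BC}(\chi_Rf_\delta)\le Ce^{-cR}+R^C\delta^{1/5}$.

\emph{Step 3: the terms of $f_\delta$ satisfy \eqref{hyp}.} For $h$, take the box $[0,T]\times[-1+\delta,1-\delta]\times[-R,R]$ and
\[
\omega_1=1,\qquad\omega_2=1-|x|,\qquad\omega_3=\max\{\delta,\min(1,|v|)\}.
\]
On the enlarged box, $\rho^3\ge\omega_2$ and $\rho\ge\omega_3\ge\delta$. So \eqref{reg} implies \eqref{hyp}.

For the terms of $f^\circ$, take $I_1=[\delta,T+\delta]$ and $\omega_1=\min(1,t)$. Consider first the smooth datum $\psi$. The $(x,v)$-derivatives of order $n$ of its evolution are at most $M_n$, since they can be moved onto $\psi$. By the equation, $\partial_t^n$ acts on this evolution as a combination of operators $v^l\partial_{x,v}^\alpha$ with $l\le n$, $|\alpha|\le2n$, whose coefficients have total size at most $M_n$. So \eqref{hyp} holds with $I_2=[-1,1]$, $I_3=[-R,R]$ and $\omega_2=\omega_3=1$.

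For a datum $\tilde\psi=\psi_{x_*,v_*}\mathbf1_{\{x>x_*,v>v_*\}}$, we use the variables $(t,\xi,\eta)$. Its evolution is $U=e^{\beta t}\Gamma_t*\tilde\psi$. By \eqref{gauss},
\[
|\partial_t^nU|\le M_nt^{-n},\qquad|\partial_\xi^nU|\le M_nt^{-3n/2},\qquad|\partial_\eta^nU|\le M_nt^{-n/2}.
\]
At a point with $\xi=\xi_0\neq x_*$, put $\ell=\min(1,|\xi_0-x_*|)$ and split $\tilde\psi$ with the cutoff $\theta(2(x-\xi_0)/\ell)$. The near part is smooth in $x$, with $n$-th derivative at most $M_n\ell^{-n}$. For the far part we differentiate the kernel and get the bound $M_nt^{-3n/2}e^{-c\ell^2/t^3}\le M_n\ell^{-n}$. Thus $|\partial_\xi^nU|\le M_n\ell^{-n}$. The same argument applies to $\eta$, with $t$ in place of $t^3$. Since $t\ge\delta/2$ on $I_1^*$, \eqref{hyp} holds with $I_2=I_3=[-CR,CR]$ and
\[
\omega_2=\max\{\delta^2,\min(1,|\xi-x_*|)\},\qquad\omega_3=\max\{\delta^2,\min(1,|\eta-v_*|)\}.
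\]
In all three cases, $K$ can be chosen independently of $R$.

\emph{Step 4: the network.} If $Z=\emptyset$, the changes of variables in $f_\delta$ are affine and can be absorbed into the first layer. We place the two networks from Lemma \ref{lem:approx} side by side.

If $Z\neq\emptyset$, we also need the map
\[
\Xi(t,x,v)=\big(t+\delta,\ x-b(t+\delta)v,\ e^{\beta(t+\delta)}v\big)
\]
on $S=[0,T]\times[-1,1]\times[-R,R]$, where $\|\Xi\|_{C^2(S)}\le CR$. For any fixed $C'$, a Taylor polynomial of degree $O(R)$ approximates $\Xi$ to within $e^{-C'R}$ in $C^2(S)$. By \eqref{poly}, one preliminary layer with $O(R^3)$ neurons approximates both $\Xi$ and the identity to within $2e^{-C'R}$. We feed these approximations into the networks of Lemma \ref{lem:approx}. Their $C^3(\R^3)$ norms are at most $e^{CR}$, so for large $C'$ the additional error in $C^2(S)$ is at most $e^{-R}$.

In both cases we obtain a network $u^{nn}$ with $\|u^{nn}-f_\delta\|_{C^2(S)}\le CR^2e^{-R}$. Therefore
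\[
Loss(\chi_Ru^{nn})\le2Loss(\chi_Rf_\delta)+R^Ce^{-2R}\le Ce^{-cR}.\qedhere
\]
\end{proof}

\subsection{On the convergence of DNN solutions and its rate}
The second main theorem applies to every DNN solution, however it was found.

\begin{theorem}\label{thm:error}
For any of the five boundary conditions and any data $(f_0,g)\in X$, let $f$ be the weak solution of \eqref{FP}, \eqref{BC}. Every $u\in C^2([0,T]\times\overline\cO)$ with bounded support in $v$ satisfies
\[
\|u-f\|_{\mathcal E}^2\le C\,Loss(u),\qquad\sup_{0\le t\le T}\|u(t)-f(t)\|_{L^1(\cO)}^2\le4(1+T)\,Loss(u),
\]
where $C$ depends only on $\sigma,\beta,T$.
\end{theorem}

\begin{proof}
For data in $\bigcup_R\cA_R(\emptyset)$, Proposition \ref{prop:reg} shows that $u-f$ is time-regular. Both bounds then follow from Lemma \ref{lem:energy}(a), with $L=Loss(u)$. Approximate general data in $X$ by such data. By the same lemma the solutions form a Cauchy sequence for $\|\cdot\|_{\mathcal E}$, and by \eqref{Hm} their limit is $f$. The bounds pass to the limit.
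\end{proof}

\begin{remark}
The setting of \cite[Theorem 3.6]{HJJL} is covered by the same computation. There $f$ is classical, $v$ lies in $[-10,10]$, and $|u-f|,|\partial_v(u-f)|\le\eps$ at $v=\pm10$. Integrating only over this interval adds terms of size $O(\eps^2)$ to \eqref{green}, so the squared error is at most $C(Loss+\eps^2)$. At a specular wall, the incoming error is the boundary residual plus the reflected outgoing error. The last term does not appear in the proof in \cite{HJJL}, and \eqref{wall} accounts for it.
\end{remark}

\begin{corollary}\label{cor:rate}
Let $f_R^{nn}$ be any minimizer of the loss over $\mathcal N_R$. For each of the five boundary conditions the following statements hold, with constants that may depend on the data.
\begin{enumerate}
\item[(a)] For all data in $X$, $\|f_R^{nn}-f\|_{\mathcal E}\to0$ as $R\to\infty$.
\item[(b)] For data in $\bigcup_R\cA_R(Z)$, $\|f_R^{nn}-f\|_{\mathcal E}\le Ce^{-cR}$. Hence accuracy $\eps\in(0,\frac12)$ is reached with at most $C\log^\kappa(1/\eps)$ neurons.
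\item[(c)] Let $f_0$ and $g$ be bounded, with bounded support in $v$. Suppose that their zero extensions $\phi$ to $\R^2$ satisfy $\|\phi(\cdot+z)-\phi\|_{L^2}\le C|z|^\lambda$ for some $0<\lambda\le\frac12$. Then $\|f_R^{nn}-f\|_{\mathcal E}\le CR^{-\lambda}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:loss} and \ref{thm:error}, it suffices to estimate the distance of the data from $\cA_R(Z)$. It tends to zero in (a), and it vanishes for large $R$ in (b). For (c), put $r=C_1/R$. Set $f_0$ to zero within distance $2r$ of the walls, and set $g$ to zero for $t<2r$. Then mollify at scale $r$ with a normalized multiple of $\theta\otimes\theta$. If $C_1$ is large, the result lies in $\cA_R(\emptyset)$ for large $R$. Its distance from the data is at most $C(r^{1/2}+r^\lambda)$.
\end{proof}

\subsection{On the necessity of the second hidden layer}
A ridge function on $\R^2$ is a function $z\mapsto\phi(a\cdot z)$ with $\phi$ continuous. At a fixed time, a network with one hidden layer of $N$ neurons is a sum of $N$ ridge functions of $(x,v)$, for any continuous activation. Such sums are annihilated by products of directional operators, a classical fact; see \cite{DS}. We choose these operators to be almost contractions, and deduce that such sums cannot concentrate.

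\begin{lemma}\label{lem:ridge}
Let $H=(0,1)\times(-1,1)$ and $B=H\cap\{|z|\le r\}$, where $r\le\frac14$. Every sum $u$ of $N$ ridge functions satisfies
\[
\|u\|_{L^2(B)}\le6N^2r^{1/2}\|u\|_{L^2(H)} .
\]
\end{lemma}

\begin{proof}
The $i$-th summand is constant along some unit vector $e_i$ with nonnegative first coordinate. Put $a=2N^2$ and
\[
k(\tau)=\frac{ae^{-a\tau}}{1-e^{-N}}\mathbf1_{0<\tau<1/(2N)},\qquad A_i\phi(z)=\int\phi(z+\tau e_i)k(\tau)\,d\tau .
\]
Since $\int k=1$, the operator $I-A_i$ annihilates the $i$-th summand. These operators commute, so their product annihilates $u$.

The kernel $k$ is at $L^1$ distance $2e^{-N}$ from $ae^{-a\tau}\mathbf1_{\tau>0}$. For the latter kernel, the Fourier multiplier of $I-A_i$ has modulus $|y|(a^2+y^2)^{-1/2}\le1$, where $y$ is the frequency along $e_i$. Hence $\|I-A_i\|\le1+2e^{-N}$ on $L^2(\R^2)$. Any product of at most $N$ such factors has norm at most $e^{2/e}<2.1$.

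Every line meets $B$ in a set of length at most $2r$. So Jensen's inequality and Fubini's theorem give
\[
\|A_i\phi\|_{L^2(B)}^2\le2r\|k\|_\infty\|\phi\|_{L^2(\R^2)}^2\le7N^2r\|\phi\|_{L^2(\R^2)}^2 .
\]
At points of $B$, the product $\prod_i(I-A_i)$ samples only points of $H$. It therefore annihilates $\tilde u=u\mathbf1_H$ on $B$. Telescoping gives
\[
u=\sum_{i=1}^NA_i\prod_{j<i}(I-A_j)\tilde u\quad\text{on }B,
\]
and the claim follows since $2.1\sqrt7<6$.
\end{proof}

\begin{theorem}\label{thm:shallow}
Let $f$ solve \eqref{FP} with the absorbing condition, where $f_0\ge0$ is bounded, nonzero and compactly supported in $\cO$. There are $t_1\in(0,T)$ and $c>0$, depending also on $f_0$, such that every sum $u$ of $N\ge1$ ridge functions satisfies
\[
\|u-f(t_1)\|_{L^2(\Omega\times(-2,2))}\ge cN^{-20}.
\]
In particular, every DNN solution with one hidden layer of $N$ neurons has loss at least $cN^{-40}$.
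\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy}(b), $f\ge0$. Proposition \ref{prop:reg} applies for all large $R$, so $f$ is smooth on $(0,T)\times(\overline\cO\setminus\gamma_0)$.

\emph{Step 1: $f$ is singular.} If $f_+$ vanished identically, the zero extension of $f$ would equal $f^\circ$ by Duhamel's formula. This is impossible, since $f^\circ>0$ for $t>0$. By symmetry we may assume that $f(t_1,-1,-v_1)>0$ for some $t_1\in(0,T)$ and $v_1>0$.

We use Hopf's barrier argument. Put $d=x+1$ and $\tilde f=e^{-\beta t}f$, so that $(\cL+\beta)\tilde f=0$. The operator $\cL+\beta$ has no zeroth-order term. Let
\[
\phi=-v-K\big((t-t_1)^2+d^2\big),\qquad O=\{\phi>0,\ v>-v_1,\ d\ge0\}.
\]
For large $K$, the closure of $O$ lies in $\{0<t<T,\ d<1\}$, and $\tilde f$ has a positive lower bound on $\overline O\cap\{v=-v_1\}$. Let $\psi=\eps(e^{\lambda\phi}-1)$. For large $\lambda$,
\[
(\cL+\beta)\psi=\eps e^{\lambda\phi}\big(\lambda(\partial_t+v\partial_x-\beta v\partial_v)\phi-\sigma\lambda^2\big)<0\quad\text{on }\overline O .
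\]
Choose $\eps>0$ so small that $\psi\le\tilde f$ on $\overline O\cap\{v=-v_1\}$.

Suppose that $\inf_O(\tilde f-\psi)<0$. Since $\tilde f\ge0$, a minimizing sequence eventually stays in a set $\{\phi\ge c\}$, and hence away from $v=0$. So the infimum is attained in $O$. At that point the first derivatives of $\tilde f-\psi$ in $t$ and $v$ vanish, and $\partial_v^2(\tilde f-\psi)\ge0$. Also $v\partial_x(\tilde f-\psi)\le0$, even if $d=0$, because $v<0$. This contradicts $(\cL+\beta)(\tilde f-\psi)>0$.

Thus $F(d,v)=f(t_1,d-1,v)$ satisfies
\begin{equation}\label{kink}
F(0,v)\ge c|v|\quad(-v_1<v<0),\qquad F(0,v)=0\quad(v>0).
\end{equation}

\emph{Step 2: a high-order difference of $F$ concentrates.} Let $r=c_1N^{-4}$ with $c_1$ small, and let $H$ and $B$ be as in Lemma \ref{lem:ridge}. Let $\Delta$ be the forward difference in $v$ of order $72$ and step $\ell=r^{10/9}$. By \eqref{reg} and the smoothness of $f^\circ(t_1)$,
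\[
|\partial_dF|\le C\rho^{-5},\qquad|\partial_v^{72}F|\le C\rho^{-74}\qquad(0<d<1,\ |v|<2).
\]
Let $-2\ell/3<v<-\ell/3$. By \eqref{kink}, $\Delta F(0,v)=F(0,v)\ge c\ell$. All the velocities $v+j\ell$ have modulus at least $\ell/3$, so $|\partial_d\Delta F|\le C\ell^{-5}$. Hence $\Delta F\ge c\ell$ for these $v$ and $0<d<c\ell^6$, and
\[
\|\Delta F\|_{L^2(B)}\ge c\ell^{9/2}=cr^5 .
\]
For $z\in H\setminus B$ we have $\rho\ge r/2$ on the segment from $z$ to $z+(0,72\ell)$, provided $c_1$ is small. Therefore
\[
\|\Delta F\|_{L^2(H\setminus B)}\le C\ell^{72}r^{-74}=Cr^6 .
\]

\emph{Step 3: comparison.} Regard $u$ as a function of $(d,v)$. Then $\Delta u$ is again a sum of $N$ ridge functions. For $c_1\le1/144$, Lemma \ref{lem:ridge} gives $\|\Delta u\|_{L^2(B)}\le\frac12\|\Delta u\|_{L^2(H)}$. By the triangle inequality,
\[
3\|\Delta(u-F)\|_{L^2(H)}\ge\|\Delta F\|_{L^2(B)}-\|\Delta F\|_{L^2(H\setminus B)}\ge cr^5-Cr^6 .
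\]
The left side is at most $3\cdot2^{72}\|u-f(t_1)\|_{L^2(\Omega\times(-2,2))}$. For small $c_1$, the right side is at least $cN^{-20}$. The bound on the loss follows from Theorem \ref{thm:error}, since $\chi_R=1$ on $(-2,2)$.
\end{proof}

\begin{remark}
By \eqref{kink}, none of these solutions is differentiable in $v$ at all points of $(0,T)\times\gamma_0$. If $f_0$ is also Gevrey, Corollary \ref{cor:rate}(b) applies with $Z=\emptyset$. For every such datum, two is exactly the least number of hidden layers that gives a superalgebraic rate.
\end{remark}

\section{Conclusion}\label{sec:concl}
For all five boundary conditions, the DNN solutions constructed here converge to the weak solution for all data in $X$. For piecewise Gevrey data, a polylogarithmic number of neurons suffices despite the grazing singularity. At an absorbing wall, this is impossible with one hidden layer.

Some limitations remain. We have not optimized the exponents $\kappa$ and $20$, and the constants depend on $T$. The polylogarithmic bound requires the initial datum to vanish near the walls and the inflow datum to vanish to infinite order at $t=0$. For the discontinuous inflow profiles used in \cite{HJJL} we obtain only the algebraic rate of Corollary \ref{cor:rate}(c). As in the theorems of \cite{HJJL}, the loss is an exact integral. We do not estimate quadrature errors or the size of the output weights, which \eqref{poly} makes large. Curved walls in higher dimensions would require tangential estimates of all orders along the grazing set.

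\end{document}
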